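# SHORT CONVERGENCE PROOFS FOR INDEPENDENT PESSIMISTIC BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the two convergence theorems of Wiesemann, Tsoukalas, Kleniati, and Rustem. They concern pessimistic bilevel problems with continuous data, compact decision sets, and a lower-level feasible set that does not depend on the upper-level decision. The first theorem states that the values of the $\epsilon$-approximations converge to the infimum of the bilevel problem if some minimizer over the closure of the feasible region is a limit of Slater points. We derive it directly from the extreme value theorem. The original paper prints this theorem with a condition on local minimizers, which it declares equivalent to the Slater condition. We show that the two conditions agree at feasible points, and that the printed version can fail otherwise. The second theorem states that the final iterate, or every accumulation point, of a discretization algorithm solves the $\epsilon$-approximation. We prove it as stated by passing to the limit in one inequality.

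**Key words.** pessimistic bilevel problem, Slater condition, semi-infinite programming

**AMS subject classifications.** 90C34, 90C26

## 1. Introduction

This paper is concerned with the independent pessimistic bilevel problem

$$
(\mathcal{IPB})\qquad
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & g(x,y)\le 0\qquad \forall y\in\mathcal Y(x)=\underset{z\in Y}{\arg\min}\ h(x,z),
\end{array}
$$

where $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ are nonempty and compact, and $f$, $g$, and $h$ are continuous. A leader selects $x$, a follower answers with any $y\in\mathcal Y(x)$, and the leader's constraint has to hold whichever answer is given. The problem is called *independent* because $Y$ does not vary with $x$.

The feasible region of $\mathcal{IPB}$ need not be closed. Wiesemann, Tsoukalas, Kleniati, and Rustem [11] therefore replace the problem with an approximation $\mathcal{IPB}(\epsilon)$ that imposes the constraint for all answers that miss the follower's optimal value by less than $\epsilon$. Their method rests on two theorems. The *approximation theorem* [11, Theorem 3.5 and Remark 3.6] states that, under a Slater-type condition, the value of $\mathcal{IPB}(\epsilon)$ tends to the infimum of $\mathcal{IPB}$. The *discretization theorem* [11, Theorem 4.2] states that an iterative scheme solves $\mathcal{IPB}(\epsilon)$, possibly in the limit. We regard the two together as the main result of [11], and we treat both.

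Approximations of this kind go back to Molodtsov [9] and to Loridan and Morgan [8]; see also [7]. The convergence proofs for nonconvex problems that we know proceed through parametric optimization: they first show that the worst case over the $\epsilon$-optimal answers is right continuous at $\epsilon=0$. In [11], a subsequence argument gives Hausdorff upper semicontinuity of the sets of $\epsilon$-optimal answers, uniform continuity transfers this property to the worst-case value, and a case distinction completes the proof. The first two steps can be replaced with a general stability theorem [1, Theorem 4.2.2]. In recent work on the formulation with a pessimistic objective, Parra and Salas [10, Lemma 5.1] obtain right continuity from a convergent subsequence of worst-case answers.

We instead write down a tolerance that a given Slater point withstands. The underlying principle is classical: on a compact set, near-minimizers of a continuous function inherit the strict continuous inequalities that all minimizers satisfy. Related tolerances are the radius of near-optimal feasibility of Besançon, Anjos, and Brotcorne [2] and the inducibility gap used by Gan, Han, Wu, and Xu [4] for finite games.

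The algorithm in [11] adapts the method of Blankenship and Falk [3]; see [6] for a survey. Its proof in [11] extracts a jointly convergent subsequence of upper-level and lower-level iterates and derives a contradiction. For semi-infinite programs, Harwood, Papageorgiou, and Trespalacios [5, Lemma 2] give a shorter argument, which compares pairs of nearby iterates to show that the constraint violation tends to zero along a subsequence. Our proof starts from the same two facts as these proofs: each new constraint is a most violated one, and all later iterates satisfy it. It combines them through the supremum of all constraints that the algorithm ever generates.

Under the compactness and continuity assumptions above, our contributions are the following.

1. We prove the approximation theorem under the Slater condition of [11, Remark 3.6] in one paragraph. The proof needs no semicontinuity of set-valued mappings or value functions, no subsequences, no uniform continuity, and no case distinction.
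2. We show that the literal statement of [11, Theorem 3.5], which replaces the Slater condition with a condition on local minimizers, is false. Our theorem covers every case that the proof in [11] treats. Under the Slater condition, it also covers the case that this proof overlooks.
3. We prove the discretization theorem as stated in [11]. The proof needs no limit of lower-level iterates, no estimate of the constraint violation along the iterates, and no argument by contradiction.

Section 2 fixes the notation and compares the two conditions. Sections 3 and 4 prove the two theorems, and section 5 concludes. We use no result from the cited literature.

## 2. Problem analysis

Our standing assumptions are those of [11, sections 3 and 4].

(A1) $X$ and $Y$ are nonempty and compact.

(A2) $f:X\to\mathbb R$ and $g,h:X\times Y\to\mathbb R$ are continuous.

We define the follower's *regret* and the *worst-case constraint value* by

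$$
r(x,y)=h(x,y)-\min_{z\in Y}h(x,z),\qquad \varphi(x)=\max_{y\in\mathcal Y(x)}g(x,y).
$$

Thus $r\ge0$, and $r(x,y)=0$ holds precisely for $y\in\mathcal Y(x)$. For $\epsilon>0$, the approximate problem is

$$
(\mathcal{IPB}(\epsilon))\qquad
\begin{array}{ll}
\underset{x\in X}{\text{minimize}} & f(x)\\
\text{subject to} & g(x,y)\le 0\qquad \forall y\in Y\ \text{with}\ r(x,y)<\epsilon .
\end{array}
$$

Let $F$ and $F_\epsilon$ be the feasible regions of $\mathcal{IPB}$ and $\mathcal{IPB}(\epsilon)$, and let $v$ and $v_\epsilon$ be the infima of $f$ over these sets, with $\inf\emptyset=+\infty$. Since $F_\epsilon\subseteq F$, we have $v\le v_\epsilon$. The problem of minimizing $f$ over the closure $\operatorname{cl}F$ is denoted by $\operatorname{cl}(\mathcal{IPB})$. Its optimal value is also $v$, because $f$ is continuous.

A *Slater point* is a point $x\in X$ with $\varphi(x)<0$. Two conditions on an optimal solution $x^*$ of $\operatorname{cl}(\mathcal{IPB})$ appear in [11].

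(L) $x^*$ is not a local minimizer of $\varphi$ over $X$ with value zero.

(S) $x^*$ is the limit of a sequence of Slater points.

Theorem 3.5 of [11] asserts that $v_\epsilon\to v$ under (L), and Remark 3.6 of [11] identifies (L) with (S). This identification is correct at feasible points.

**Observation 2.1.** *If $x^*\in F$, then* (L) *and* (S) *are equivalent.*

*Proof.* If $\varphi(x^*)<0$, then both conditions hold. If $\varphi(x^*)=0$, then both say that every neighborhood of $x^*$ contains a point $x\in X$ with $\varphi(x)<0$. $\square$

The proof in [11] dismisses the case $\varphi(x^*)>0$ on the grounds that $x^*$ is feasible. However, $x^*$ is only known to lie in $\operatorname{cl}F$. The case does occur, and (L) is then too weak.

*Example* 2.2. Let $X=[0,2]$, $Y=[0,1]$, and

$$
f(x)=x,\qquad h(x,y)=xy,\qquad g(x,y)=y-\max\{0,\,x-1\}.
$$

We have $\mathcal Y(0)=[0,1]$ and $\mathcal Y(x)=\{0\}$ for $x>0$. Hence $\varphi(0)=1$, while $\varphi(x)=-\max\{0,x-1\}$ for $x>0$. It follows that $F=(0,2]$ and $v=0$. The optimal solution $x^*=0$ of $\operatorname{cl}(\mathcal{IPB})$ satisfies (L), since it is neither a local minimizer nor a zero of $\varphi$.

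For any $\epsilon>0$ and $x\in[0,1]$, however, the answer $y=\min\{1,\epsilon/2\}$ satisfies $r(x,y)=xy<\epsilon$ and $g(x,y)=y>0$. Thus $v_\epsilon\ge1$ for all $\epsilon>0$, and $v_\epsilon$ does not converge to $v$.

Of the two versions of the hypothesis in [11], only (S) can therefore yield a valid theorem.

## 3. Convergence of the $\epsilon$-approximations

We now prove the approximation theorem. We do not require $x^*$ to be feasible in $\mathcal{IPB}$.

**Theorem 3.1** (approximation theorem). *Let* (A1) *and* (A2) *hold, and let $\operatorname{cl}(\mathcal{IPB})$ have an optimal solution $x^*$ that satisfies* (S). *Then $\mathcal{IPB}(\epsilon)$ is feasible for all sufficiently small $\epsilon>0$, and*

$$
\lim_{\epsilon\searrow0}v_\epsilon=v .
$$

*Proof.* Fix a Slater point $x$ and set

$$
\mu=\min_{y\in Y}\ \max\{\,r(x,y),\,-g(x,y)\,\}.
$$

The function being minimized is continuous in $y$. It is also positive, since $g(x,y)<0$ wherever $r(x,y)=0$. As $Y$ is compact, we obtain $\mu>0$. By the definition of $\mu$, every $y\in Y$ with $r(x,y)<\mu$ satisfies $g(x,y)\le-\mu<0$. Hence

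$$
x\in F_\epsilon\quad\text{and}\quad v\le v_\epsilon\le f(x)\qquad\forall\epsilon\in(0,\mu].
$$

By (S) and the continuity of $f$, we can choose $x$ so that $f(x)$ is arbitrarily close to $f(x^*)=v$. $\square$

Observation 2.1 now gives the cases treated by the proof in [11].

**Corollary 3.2.** *Let* (A1) *and* (A2) *hold, and let $\operatorname{cl}(\mathcal{IPB})$ have an optimal solution $x^*\in F$ that satisfies* (L). *Then the conclusions of Theorem* 3.1 *hold.*

Theorem 3.1 is strictly more general than this corollary. If we replace the constraint function in Example 2.2 with $g(x,y)=y-1/2$, then all points of $(0,2]$ are Slater points. The theorem applies, although the only optimal solution $x^*=0$ of $\operatorname{cl}(\mathcal{IPB})$ has $\varphi(x^*)=1/2$.

*Remark* 3.3 (dependent problems). The proof looks at the lower-level problem for one $x$ at a time. It therefore needs continuity of $g$ and $h$ in $y$ only, and it remains valid if $Y$ is replaced with nonempty compact sets $Y(x)$ that depend on $x$ in an arbitrary way.

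*Remark* 3.4 (exact condition). The sets $F_\epsilon$ grow as $\epsilon$ decreases, so $v_\epsilon$ always tends to the infimum of $f$ over $F_+=\bigcup_{\epsilon>0}F_\epsilon$. The set $\operatorname{cl}F_+$ is a compact subset of $\operatorname{cl}F$. For $F\ne\emptyset$, it follows that $v_\epsilon\to v$ if and only if $\operatorname{cl}F_+$ contains an optimal solution of $\operatorname{cl}(\mathcal{IPB})$. The proof above shows that $F_+$ contains every Slater point. Condition (S) is not necessary for convergence, as the case $g\equiv0$ shows.

## 4. Convergence of the iterative solution procedure

We fix $\epsilon>0$. For a set $Z\subseteq Y$, consider the single-level problem

$$
(\mathcal P(Z))\qquad
\begin{array}{ll}
\underset{x,z,\lambda}{\text{minimize}} & f(x)\\
\text{subject to} & \lambda(y)\,[h(x,z)-h(x,y)+\epsilon]+(1-\lambda(y))\,g(x,y)\le0\qquad\forall y\in Z\\
& x\in X,\ \ z\in Y,\ \ \lambda:Z\to[0,1].
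\end{array}
$$

Problem $\mathcal P(Y)$ is the reformulation of $\mathcal{IPB}(\epsilon)$ given in [11, Proposition 4.1], and finite sets $Z$ give the master problems of the algorithm. The subproblems in [11] maximize the function

$$
G(x,y)=\min\{\,\epsilon-r(x,y),\ g(x,y)\,\}
$$

over $y\in Y$. By definition, $F_\epsilon=\{x\in X: G(x,y)\le0\ \ \forall y\in Y\}$.

We need two elementary facts. The first is the reformulation from [11], stated for an arbitrary set $Z$. The second is standard, and it is the only place where we use uniform continuity.

**Proposition 4.1.** *Let* (A1) *and* (A2) *hold, and let $Z\subseteq Y$.*

1. *A point $x\in X$ extends to a feasible solution of $\mathcal P(Z)$ if and only if $G(x,y)\le0$ for all $y\in Z$.*
2. *If $Z\neq\emptyset$ and $u:X\times Y\to\mathbb R$ is continuous, then $x\mapsto\sup_{y\in Z}u(x,y)$ is continuous. In particular, $r$ and $G$ are continuous.*

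*Proof.* 1. The left-hand side of the constraint in $\mathcal P(Z)$ is at least $G(x,y)$. Equality holds for all $y\in Z$ if we take $z\in\mathcal Y(x)$ and let $\lambda(y)\in\{0,1\}$ select the smaller of the two terms.

2. The suprema at $x$ and $x'$ differ by at most $\max_{y\in Y}|u(x,y)-u(x',y)|$. This tends to zero as $x'\to x$, since $u$ is uniformly continuous. For the last claim, take $u=-h$ and $Z=Y$. $\square$

In this notation, Algorithm 1 of [11] reads as follows.

**Algorithm 1.**

1. *Initialization.* Let $k=0$ and $Y_0=\emptyset$.
2. *Master problem.* Let $x_k$ be the $x$-component of an optimal solution of $\mathcal P(Y_k)$.
3. *Subproblem.* Let $y_k$ maximize $G(x_k,\cdot)$ over $Y$.
4. *Termination criterion.* Stop if $G(x_k,y_k)\le0$. Otherwise, let $Y_{k+1}=Y_k\cup\{y_k\}$, increase $k$ by one, and return to step 2.

If a master problem is infeasible, then $F_\epsilon=\emptyset$ by Proposition 4.1, and the algorithm stops in step 2. Otherwise, the optima in steps 2 and 3 are attained by compactness and continuity.

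**Theorem 4.2** (discretization theorem). *Let* (A1) *and* (A2) *hold. If Algorithm* 1 *stops in step* 4, *then its last iterate extends to an optimal solution of $\mathcal P(Y)$. If it runs forever, then the sequence $\{x_k\}$ has accumulation points, and each of them extends to an optimal solution of $\mathcal P(Y)$. In both cases, these points solve $\mathcal{IPB}(\epsilon)$.*

*Proof.* An infinite sequence of iterates has accumulation points because $X$ is compact. Let $\bar x$ be the last iterate or an accumulation point, respectively. By part 1 of Proposition 4.1, problem $\mathcal P(Y)$ has value $v_\epsilon$ and $f(x_k)\le v_\epsilon$ for all $k$. Thus $f(\bar x)\le v_\epsilon$, and it remains to show that $G(\bar x,y)\le0$ for all $y\in Y$. For a last iterate, this is the termination criterion.

Suppose that the algorithm runs forever, and fix $y\in Y$. The inequality

$$
G(x,y)\ \le\ \sup_{j\ge0}\,G(x,y_j) \tag{4.1}
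$$

holds at every iterate $x=x_k$, because $y_k$ maximizes $G(x_k,\cdot)$. Both sides are continuous in $x$ by part 2 of Proposition 4.1, so (4.1) also holds at $\bar x$. For each $j$, step 2 ensures that $G(x_k,y_j)\le0$ for all $k>j$, and hence $G(\bar x,y_j)\le0$. The right-hand side of (4.1) is therefore nonpositive at $\bar x$. $\square$

*Remark* 4.3 (variants of the algorithm). The proof covers two known modifications.

First, [11, Remark 4.4] adds the constraint $g(x,z)\le0$ to the master problem. This constraint holds whenever $x\in F_\epsilon$ and $z\in\mathcal Y(x)$. We thus still have $f(x_k)\le v_\epsilon$, and the rest of the proof is unchanged.

Second, as in [5], the subproblem may be solved inexactly. For a fixed $\alpha\in(0,1]$, it either certifies that $x_k\in F_\epsilon$, in which case we stop, or it returns $y_k$ with $G(x_k,y_k)\ge\alpha\max_{y\in Y}G(x_k,y)>0$. It then suffices to multiply the left-hand side of (4.1) by $\alpha$.

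## 5. Conclusions

For independent pessimistic bilevel problems with compact decision sets and continuous data, the convergence theory of [11] reduces to two observations. Every Slater point withstands a positive amount of follower regret, and inequality (4.1) passes from the iterates to their accumulation points. The first gives convergence of the $\epsilon$-approximations under (S), and the second gives correctness of the algorithm without further assumptions. Condition (L) can replace (S) when the optimal solution of the closed problem is feasible in the original problem, but not in general.

## References

[1] B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, *Nonlinear Parametric Optimization*, Birkhäuser, Basel, 1983.

[2] M. Besançon, M. F. Anjos, and L. Brotcorne, *Robust bilevel optimization for near-optimal lower-level solutions*, arXiv:1908.04040, 2019.

[3] J. W. Blankenship and J. E. Falk, *Infinitely constrained optimization problems*, J. Optim. Theory Appl., 19 (1976), pp. 261–281.

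[4] J. Gan, M. Han, J. Wu, and H. Xu, *Robust Stackelberg equilibria*, arXiv:2304.14990, 2023.

[5] S. M. Harwood, D. J. Papageorgiou, and F. Trespalacios, *A note on semi-infinite program bounding methods*, arXiv:1912.01763, 2019.

[6] R. Hettich and K. O. Kortanek, *Semi-infinite programming: Theory, methods, and applications*, SIAM Rev., 35 (1993), pp. 380–429.

[7] L. Lampariello, S. Sagratella, and O. Stein, *The standard pessimistic bilevel problem*, SIAM J. Optim., 29 (2019), pp. 1634–1656.

[8] P. Loridan and J. Morgan, *ε-regularized two-level optimization problems: Approximation and existence results*, in Proceedings of the Fifth French-German Optimization Conference, Lecture Notes in Math. 1405, Springer, Berlin, 1989, pp. 99–113.

[9] D. A. Molodtsov, *The solution of a class of non-antagonistic games*, USSR Comput. Math. Math. Phys., 16 (1976), pp. 67–72.

[10] J. Parra and D. Salas, *Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming*, arXiv:2611.27717, 2026.

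[11] W. Wiesemann, A. Tsoukalas, P.-M. Kleniati, and B. Rustem, *Pessimistic bilevel optimization*, SIAM J. Optim., 23 (2013), pp. 353–380.
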